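# Limits of stable identification of latent dynamic systems with application to spacecraft attitude control

Claude

*Autonomous unpublished manuscript*

## Abstract

A spacecraft or robot that sees its state only through high-dimensional observations must learn a representation before it can be controlled. For fully actuated systems of order $k$, Zhang and Xie proved that a model with zero dynamics loss and positive diagonal input gains recovers each position coordinate up to a monotone transformation. This work determines when that conclusion survives a small population loss, with no bound on the derivatives of the networks. For $k\le3$ it survives, provided the learned gains are bounded and the training density is bounded below on bounded sets. For $k\ge4$ and at least two inputs, it fails for every plant under a moment condition on the data: at arbitrarily small loss, a learned position coordinate can be almost independent of the true one. We also treat plants with a constant, possibly nondiagonal input matrix, at least two inputs and $k\ge2$. If the learned input matrix is constrained to a compact path-connected set of invertible matrices, the position estimate can collapse at vanishing loss exactly when the convex hull of that set contains a singular matrix. As an application, we give a closed-form encoder for the attitude model of Zhang and Xie that has vanishing loss and ignores one attitude angle.

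## 1 Introduction

A controller that acts on images or neural features needs coordinates with physical meaning. Identifiable representation learning gives conditions under which such coordinates can be learned from interaction [2, 3]. Zhang and Xie [1] obtain them for continuous-time systems by fitting an encoder and a chain of integrators together. Their Theorem 3.1 identifies the position componentwise at every order $k$, and their Corollary 3.2 makes the identification affine when the gains are constant. They also remark that bounded nonsingular input matrices can replace diagonal ones. All these statements concern models whose loss is exactly zero. The proof differentiates the fitted equations repeatedly, so it gives no estimate for a small loss.

Approximate identifiability is known in other settings. Buchholz and Schölkopf [4] derive it for nearly isometric mixing functions from geometric rigidity [5]. Klindt, LeCun and Balestriero [6] and X. Zhang et al. [7] bound the recovery error by the excess loss in linear Gaussian world models, using a spectral gap and a constraint on the law of the representation. In the negative direction, Nielsen et al. [8] show that nearly equal predictive distributions need not have similar representations. These results do not cover deterministic high-order dynamics, where only the last block of the encoder is normalized and the position is tied to it through $k-1$ integrations.

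This work shows that the answer depends on the order of the system and on the convex hull of the admissible input matrices. Under the data assumptions of Section 2, the contributions are as follows.

- For $k\le3$, small loss identifies the position when the learned gains are bounded. The error is Hölder in the root mean-square loss, and linear when the true and learned gains are constant (Theorem 3.1 and Corollary 3.5).
- With at least two inputs, this cannot be extended to any $k\ge4$, or to the velocity at any $k\ge2$, even when the learned gains equal the true ones (Theorem 3.6).
- For a constant true input matrix, at least two inputs and $k\ge2$, a compact path-connected set of invertible learned matrices prevents collapse exactly when its convex hull contains no singular matrix (Theorem 3.7).

Several tools are borrowed. The use of negative-norm Poincaré inequalities follows kinetic theory [10], and the separate treatment of resonant velocities comes from velocity averaging [11]. The counterexamples use a WKB expansion and loops with a prescribed average, as in convex integration [12]. To our knowledge, the third-order estimate and the two thresholds are new.

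## 2 Preliminaries

### 2.1 Latent Dynamic Systems

The plant is
$$q^{(k)}=F(z)+B(z)u,\qquad z=(q_0,\dots,q_{k-1}),\quad q_j=q^{(j)}\in\mathbb R^n. \tag{1}$$
Here $F$ and $B$ are continuous and $B(z)$ is invertible. We call $q=q_0$ the position and write $q_{j,i}$ for the $i$-th component of $q_j$.

The learner observes $g(z)$ and applies an encoder $h$. As in [1], $g^{-1}$ is an admissible encoder, so we work directly with $\tau=h\circ g$. A *model* consists of a $C^1$ map $\hat z=\tau(z)=(\hat q_0,\dots,\hat q_{k-1})$ and continuous functions $\hat F,\hat B$ on $\mathbb R^{nk}$. Its loss is that of [1]:
$$\mathcal L=\mathbb E\Big[\sum_{j\le k-2}|\dot{\hat q}_j-\hat q_{j+1}|^2+|\dot{\hat q}_{k-1}-\hat F(\hat z)-\hat B(\hat z)u|^2\Big]. \tag{2}$$

Throughout, $z$ has a density, and $u$ is independent of $z$ with mean zero and positive definite covariance. The positive results use condition (C), and the counterexamples use condition (M).

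- **(C)** The density of $z$ has a positive lower bound on each bounded set.
- **(M)** The variables $z$, $u$, $F(z)$ and $B(z)$ have finite moments of all orders.

Gaussian data satisfy both when $F$ and $B$ grow at most polynomially.

### 2.2 Stable Identification of Latent Dynamic Systems

Identification is *stable* if $\mathcal L\to0$ forces $\hat q_0$ to approach the permitted transformations of $q$, in $L^2$ on bounded sets.

Let $U_R\subset\mathbb R^n$ be the centered ball of radius $R$, and let $Z_R=U_R^k$. Writing $\nabla_j$ for the gradient in $q_j$, put
$$X=\sum_{j\le k-2}q_{j+1}\cdot\nabla_j,\qquad Y=\nabla_{k-1},\qquad G(z)=\hat B(\tau(z))B(z)^{-1}.$$
The residuals in (2) are affine in $u$, so the loss controls their constant and linear parts separately. Under (C), the bound $\mathcal L\le\varepsilon^2$ therefore gives, in $L^2$ on each bounded set,
$$\|Y\hat q_j\|+\|X\hat q_j-\hat q_{j+1}\|\le C\varepsilon\quad(j\le k-2),\qquad \|Y\hat q_{k-1}-G\|\le C\varepsilon. \tag{3}$$
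The constant $C$ does not depend on the model.

We use the Nečas inequality [9]. If $\Omega$ is a bounded convex domain, $\eta\in C_c^\infty(\Omega)$ has integral one, and $l\in\{0,1\}$, then
$$\Big\|f-\int f\eta\Big\|_{H^{-l}(\Omega)}\le C\|\nabla f\|_{H^{-l-1}(\Omega)}. \tag{4}$$

We also use an elementary equidistribution fact. If a real random variable $x$ has a density, then $\lambda x$ modulo any fixed period tends to the uniform law in total variation as $\lambda\to\infty$. This follows by approximating the density with step functions.

## 3 Materials and Methods

### 3.1 Identification and the Order of the System

#### 3.1.1 Stability up to Order Three

**Theorem 3.1.** *Assume (C), $k\le3$ and $R\ge1$. Consider a model with $\mathcal L\le\varepsilon^2$, where $\varepsilon>0$. Let $\mathcal C$ be a closed convex set containing the values of $G$ on $Z_{11R}$. For any constant matrix $A$, put*
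$$K=\|G-A\|_{L^2(Z_{11R})},\qquad \varepsilon_K=\varepsilon+K^{2/3}\varepsilon^{1/3}.$$
*Then there is a smooth map $\phi$ such that*
$$\|\hat q_0-\phi(q)\|_{L^2(Z_R)}+\|\operatorname{dist}(\nabla\phi,\mathcal C)\|_{L^2(U_R)}\le C\varepsilon_K.$$
*The constant $C$ depends only on $R$, the plant and the data distribution.*

The proof treats one component at a time. A *chain* is a tuple $c=(c_0,\dots,c_{k-1})$ of scalar $C^1$ functions of $z$. Its *defects* are $Yc_j$ and $r_j=Xc_j-c_{j+1}$ for $j\le k-2$, and its *gain* is $b=Yc_{k-1}$. Let $\mathcal D$ be the sum of the $L^2(Z_{10R})$ norms of the defects.

Write $p=(q_1,\dots,q_{k-1})$, and fix a smooth probability density $\eta(p)$ with compact support in $U_1^{k-1}$. Define
$$\bar f(q)=\int f(q,p)\eta(p)\,dp,\qquad \|f\|_*^2=\int_{U_{10R}^{k-1}}\|f(\cdot,p)\|_{H^{-1}(U_{10R})}^2\,dp.$$
For $k=1$ the integrals are omitted. The first lemma is the recursion of [1] with the errors retained.

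**Lemma 3.2.** *For every $k$ and $0\le j\le i\le k-1$, in the sense of distributions,*
$$\nabla_ic_j=\delta_{ij}b+\mathcal R_{ij}. \tag{5}$$
*Here $\mathcal R_{ij}$ is a sum of derivatives of defects of order at most $k-1-i$, with coefficients polynomial in $p$. Consequently,*
$$\|\nabla\bar c_0-\bar b\|_{H^{1-k}(U_{10R})}\le C\mathcal D. \tag{6}$$
*For $k\le3$ we also have $\|c_0-\bar c_0\|_*\le C\mathcal D$. For $k\le2$ this last bound holds in $L^2(Z_{10R})$.*

*Proof.* For $i=k-1$, (5) holds by definition. Since $[\nabla_{i+1},X]=\nabla_i$,
$$\nabla_ic_j=\nabla_{i+1}c_{j+1}+\nabla_{i+1}r_j-X\nabla_{i+1}c_j,$$
and downward induction on $i$ proves (5). Integrating the case $i=j=0$ against $\eta$ gives (6).

For $k=1$ the last assertion is trivial, and for $k=2$ it is the Poincaré inequality in $p$. For $k=3$, (5) gives $\nabla_pc_0=f+\operatorname{div}_pf'$ with $\|f\|_*+\|f'\|_*\le C\mathcal D$. Expand in an orthonormal basis of $H^{-1}(U_{10R})$, apply (4) in $p$ with $l=0$ to each coefficient, and sum the squares. ∎

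At order three, Lemma 3.2 loses one derivative in $q$. The next lemma recovers it from the points where the velocity changes sign.

**Lemma 3.3.** *Let $\lambda\ge1$ and $\ell\ge4$. Suppose complex $C^1$ functions $s,d,m$ on $[-\ell,\ell]$ satisfy*
$$s'+\mathrm i\lambda t\,d=\rho_1,\qquad d'+\mathrm i\lambda t\,s=m+\rho_2.$$
*Then, with an absolute constant and $L^2(-\ell,\ell)$ norms on the right,*
$$\|s\|_{L^2(-\ell/2,\ell/2)}\le C\big(\|d\|+\|\rho_1\|+\|\rho_2\|+\lambda^{-1}\|m'\|\big).$$

*Proof.* Changing the variable to $\sqrt\lambda\,t$ and dividing $m,\rho_1,\rho_2$ by $\sqrt\lambda$ reduces the claim to $\lambda=1$. Let $N$ be the sum on the right.

The first equation gives $\|s'\|_{L^2(-2,2)}\le2N$. Test the second against $1-t^2$ on $[-1,1]$. Since $t(1-t^2)$ is odd,
$$\int_{-1}^1(1-t^2)m=\int_{-1}^1\Big[2td+\mathrm it(1-t^2)\big(s-s(0)\big)-(1-t^2)\rho_2\Big]=O(N).$$
Hence $|m(0)|\le CN$. Put $\mu=t/(1+t^2)$. Hardy's inequality $\|(m-m(0))/t\|\le2\|m'\|$ now gives $\|\mu m\|\le CN$.

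Choose a cutoff $0\le\chi\le1$ that equals one on $[-\ell/2,\ell/2]$, vanishes at $\pm\ell$, and has $|\chi'|\le1$. Multiply the second equation by $\chi^2\mu s^*$, where $s^*$ is the complex conjugate, and integrate the term containing $d'$ by parts. The first equation gives $|\mu s'|\le|d|+|\rho_1|$, so
$$\int\chi^2\frac{t^2}{1+t^2}|s|^2\le CN(\|\chi s\|+N).$$
The weight $t^2/(1+t^2)$ is at least $1/2$ for $|t|\ge1$. Also $\|s\|_{L^2(-1,1)}\le C\|s\|_{L^2(1,2)}+CN$. Therefore $\|\chi s\|^2\le CN(\|\chi s\|+N)$, which proves the claim. ∎

**Proposition 3.4.** *For $k\le3$, every chain satisfies*
$$\inf_{\kappa\in\mathbb R}\|c_0-\kappa\|_{L^2(Z_R)}\le C(\mathcal D+\|b\|_*).$$

*Proof.* Put $N=\mathcal D+\|b\|_*$. For $k\le2$, combine Lemma 3.2 with (4) for $l=0$. Now let $k=3$ and write $p=(v,a)$.

*Step 1: localization.* By Lemma 3.2 and (4) for $l=1$, subtracting a constant from $c_0$ gives $\|c_0\|_*\le CN$. Take $\zeta(q)\in C_c^\infty(U_{10R})$ equal to one on $U_R$, and set
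$$\tilde c_0=\zeta c_0,\qquad \tilde c_1=\zeta c_1+(X\zeta)c_0,\qquad \tilde c_2=\zeta c_2+2(X\zeta)c_1+(X^2\zeta)c_0.$$
The defects of this chain are
$$\zeta Yc_0,\qquad \zeta Yc_1+(X\zeta)Yc_0,\qquad \zeta r_0,\qquad \zeta r_1+(X\zeta)r_0.$$
Its gain is
$$\zeta b+c_0\nabla\zeta+2(X\zeta)Yc_1+(X^2\zeta)Yc_0.$$

Let $f_j(v,a)$ be the Fourier transform of $\tilde c_j$ in $q$ at frequency $\xi$. Let $\mathcal D_\xi$ be the sum of the $L^2(U_{10R}^2)$ norms of the transformed defects, and put $b_\xi=\|\nabla_af_2\|_{L^2(U_{10R}^2)}$. Plancherel's theorem gives
$$\int\Big(\mathcal D_\xi^2+\frac{b_\xi^2+\|f_0\|_{L^2(U_{10R}^2)}^2}{1+|\xi|^2}\Big)d\xi\le CN^2.$$
It therefore suffices to prove
$$\|f_0\|_{L^2(U_R^2)}\le C\big(\mathcal D_\xi+b_\xi/|\xi|\big)\qquad\text{for }|\xi|\ge2. \tag{7}$$

*Step 2: opposite accelerations.* Let $S$ be the ball of radius $1/2$ about $\xi/|\xi|$. Fix $a\in S$ and $y\perp\xi$ with $|y|<4R$. On the line $v=y+ta$ we have $\xi\cdot v=\lambda t$, where $\lambda=\xi\cdot a\ge|\xi|/2\ge1$. For $|t|\le4R$ the line stays in $U_{10R}$. Define
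$$s_j(t)=\tfrac12\big[f_j(v,a)+f_j(v,-a)\big],\qquad d_j(t)=\tfrac12\big[f_j(v,a)-f_j(v,-a)\big].$$
At acceleration $\pm a$, the operator $X$ becomes $\mathrm i\lambda t\pm\partial_t$. Adding and subtracting the chain equations gives
$$s_0'+\mathrm i\lambda t\,d_0=d_1+\varrho_1,\qquad d_0'+\mathrm i\lambda t\,s_0=s_1+\varrho_2,\qquad s_1'+\mathrm i\lambda t\,d_1=d_2+\varrho_3.$$
Each $\varrho_l$ is a half-sum or half-difference of transformed defects.

Apply Lemma 3.3 to the first two equations with $\ell=4R$ and $m=s_1$, and bound $s_1'$ by the third. This gives
$$\|s_0\|_{L^2(-2R,2R)}\le C\Big(\|d_0\|+\|d_1\|+\frac{\|d_2\|}{|\xi|}+\sum_l\|\varrho_l\|\Big). \tag{8}$$

*Step 3: integration.* For fixed $a$, the map $(y,t)\mapsto y+ta$ has Jacobian between $1/2$ and $3/2$. The points with $|y|<4R$ and $|t|<2R$ cover $U_R$.

Square (8) and integrate over $y$ and $a$. By the Poincaré inequality in $a$, the resulting norms of $d_0$ and $d_1$ are at most $C\mathcal D_\xi$, and that of $d_2$ is at most $Cb_\xi$. Since $f_0=s_0+d_0$, the bound (7) holds on $U_R\times S$. One more use of the Poincaré inequality in $a$ extends it to $U_R^2$. ∎

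*Proof of Theorem 3.1.* Fix a component and let $c_j$ be that component of $\hat q_j-Aq_j$. By (3), its defects have norm $O(\varepsilon)$ on $Z_{11R}$. Its gain is within $O(\varepsilon)$ of the corresponding row of $G-A$.

Let a superscript $\sigma$ denote mollification in $q$ at scale $\sigma\le1$ with a nonnegative kernel. Mollification commutes with $X$ and $Y$. Thus $c-c^\sigma$ has defects of norm $O(\varepsilon)$ on $Z_{10R}$, and $\|b-b^\sigma\|_*\le C\sigma(K+\varepsilon)$. Proposition 3.4 gives a constant $\kappa$ with
$$\|c_0-c_0^\sigma-\kappa\|_{L^2(Z_R)}\le C(\varepsilon+\sigma K).$$
Lemma 3.2 gives
$$\|c_0^\sigma-\bar c_0^\sigma\|_{L^2(Z_R)}\le C\varepsilon/\sigma,\qquad \|\nabla\bar c_0^\sigma-\bar b^\sigma\|_{L^2(U_R)}\le C\varepsilon/\sigma^2.$$

Collect the components and set $\phi=Aq+\bar c_0^\sigma+\kappa$. Then $\nabla\phi$ is within $C\varepsilon/\sigma^2$ of $\bar G^\sigma$, which takes values in $\mathcal C$ by convexity. Both terms in the theorem are therefore at most $C(\sigma K+\varepsilon/\sigma^2)$. Take $\sigma=\min\{1,(\varepsilon/K)^{1/3}\}$. ∎

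This yields stable forms of the position statements in Corollary 3.2 and Theorem 3.1 of [1].

**Corollary 3.5.** *Suppose the hypotheses of Theorem 3.1 hold.*

1. *If $B$ and $\hat B$ are constant, then $\|\hat q_0-\hat BB^{-1}q-\kappa\|_{L^2(Z_R)}\le C\varepsilon$ for some $\kappa\in\mathbb R^n$.*
2. *Suppose $G$ is diagonal with entries at least $\beta>0$ on $Z_{11R}$, and let $\Omega$ be the coordinate cube inscribed in $U_R$. Then there are functions $\psi_i$ with $\psi_i'\ge\beta$ and $\|\hat q_{0,i}-\psi_i(q_{0,i})\|_{L^2(\Omega^k)}\le C\varepsilon_K$.*

*Proof.* For part 1, take $A=\hat BB^{-1}$ and $\mathcal C=\{A\}$, so that $K=0$. Apply the Poincaré inequality to $\phi-Aq$.

For part 2, let $\mathcal C$ consist of the diagonal matrices with entries at least $\beta$. By the Poincaré inequality, $\phi_i$ is within $C\varepsilon_K$ of its average $\varphi_i(q_{0,i})$ over the other coordinates of $\Omega$. Jensen's inequality gives $\|(\beta-\varphi_i')_+\|\le C\varepsilon_K$. Adding a primitive of $(\beta-\varphi_i')_+$ to $\varphi_i$ gives $\psi_i$. ∎

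#### 3.1.2 Failure from Order Four

**Theorem 3.6.** *Assume (M) and $n\ge2$. Let either $k\ge4$ and $j=0$, or $k\ge2$ and $j=1$. For every plant (1) and every $\varepsilon>0$ there is a model with the following properties.*

- *The map $\tau$ is a smooth diffeomorphism of $\mathbb R^{nk}$, $\hat B\circ\tau=B$, and $\mathcal L\le\varepsilon$.*
- *For each $i\ge2$, the law of $(q_{j,i},\hat q_{j,i})$ is within $\varepsilon$ in total variation of that of $(q_{j,i},M\cos\vartheta)$. Here $M\ge1/\varepsilon$, and $\vartheta$ is a uniform angle independent of $z$.*

*Proof.* Write $x_l=q_{l,1}$ for $l<k$, and let $x_k$ be the first component of $F+Bu$. Put
$$T=\sum_{l\ge1}x_{l+1}\partial_{x_l},\qquad D=x_1\partial_{x_0}+T.$$
Take smooth real functions $c_0,\dots,c_{k-1}$ of $(x_0,\dots,x_{k-1})$, with $c_{k-1}$ independent of $x_{k-1}$. With $w=(0,1,\dots,1)^{\mathsf T}$, define
$$\hat q_l=q_l+c_lw,\qquad \hat B=B\circ\tau^{-1},\qquad \hat F=\big(F+(Dc_{k-1})w\big)\circ\tau^{-1}.$$
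The first axis is unchanged, so $\tau$ is a shear and hence a diffeomorphism. The last residual in (2) vanishes, and
$$\mathcal L=(n-1)\sum_{l\le k-2}\mathbb E(Dc_l-c_{l+1})^2. \tag{9}$$

*The position.* Choose a compact set $\Lambda\subset\mathbb R\setminus\{0\}$ with $\mathbb P(x_1\notin\Lambda)\le\varepsilon/3$. Take $H(x_1)\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to $M$ on $\Lambda$, and set
$$f_0=\mathrm ix_1H,\qquad f_1=\frac{\mathrm iTf_0}{x_1},\qquad f_2=\frac{\mathrm iTf_1}{x_1},\qquad H_1=\frac{f_1-TH}{\mathrm ix_1}.$$
These functions are smooth, polynomial in $x_2,x_3$, and compactly supported in $x_1\ne0$. They are functions of the state because $k\ge4$. Define
$$\begin{aligned}
c_0&=\operatorname{Re}\big[e^{\mathrm i\lambda x_0}(H+\lambda^{-1}H_1)\big],\\
c_1&=\operatorname{Re}\big[e^{\mathrm i\lambda x_0}(\lambda f_0+f_1+\lambda^{-1}f_2)\big],\\
c_2&=-\lambda^2x_1^2H\cos\lambda x_0,\qquad c_{l+1}=Dc_l\quad(l\ge2).
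\end{aligned}$$
For $l\ge2$, $c_l$ depends only on $x_0,\dots,x_{l-1}$, so the requirement on $c_{k-1}$ holds.

Since $D(e^{\mathrm i\lambda x_0}f)=e^{\mathrm i\lambda x_0}(\mathrm i\lambda x_1f+Tf)$ for $f$ independent of $x_0$, the only residuals are
$$Dc_0-c_1=\lambda^{-1}\operatorname{Re}\big[e^{\mathrm i\lambda x_0}(TH_1-f_2)\big],\qquad Dc_1-c_2=\lambda^{-1}\operatorname{Re}\big[e^{\mathrm i\lambda x_0}Tf_2\big].$$
By (M), $\mathcal L=O(\lambda^{-2})$ for fixed $H$.

Condition on all coordinates of $z$ except $x_0$. The conditional law of $x_0$ has a density almost surely. If $x_1\in\Lambda$, equidistribution shows that the conditional law of $\hat q_{0,i}$ tends in total variation to that of $q_{0,i}+M\cos\vartheta$ as $\lambda\to\infty$. The distance between this law and that of $M\cos\vartheta$ tends to zero as $M\to\infty$, by continuity of translation in $L^1$. By dominated convergence, choosing first $M$ and then $\lambda$ large proves the claim.

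*The velocity.* Take
$$c_0=\frac M\lambda\frac{x_1}{x_1^2+\delta^2}\sin\lambda x_0,\qquad c_1=M\cos\lambda x_0,\qquad c_{l+1}=Dc_l\quad(l\ge1).$$
For $l\ge1$, $c_l$ depends only on $x_0,\dots,x_{l-1}$. The only residual satisfies
$$|Dc_0-c_1|\le \frac{M\delta^2}{x_1^2+\delta^2}+\frac{M|x_2|}{\lambda\delta^2}.$$
Choose $M$ large, then $\delta$ small, then $\lambda$ large, and apply the same conditioning argument. ∎

Three remarks describe the scope of this construction.

- Since $G=I$, the learned gains satisfy every constraint on their values that the true gains satisfy. In the position example the residuals tend to zero uniformly on bounded sets of $(z,u)$, so a maximum-error loss on a bounded region does not help.
- Multiplying all $c_l$ by a constant scales the position error and $\sqrt{\mathcal L}$ equally. For $k\ge4$, the linear estimate in Corollary 3.5 therefore fails even for encoders arbitrarily close to the identity on a bounded set, in any fixed $C^N$ norm.
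- Condition (C) matters at order three. Suppose $|x_1|$ is bounded away from zero on the data. There take $c_1=M\lambda\cos\lambda x_0$, $c_2=Dc_1$ and $c_0=M(x_1^{-1}\sin\lambda x_0-\lambda^{-1}x_2x_1^{-3}\cos\lambda x_0)$. Then (9) is $O(\lambda^{-2})$, while the position error persists.

### 3.2 Extensions to Nondiagonal Input Matrices

Let $B$ be constant, and constrain $\hat B$ to take values in a compact path-connected set $\mathcal B$ of invertible matrices. Under (C), zero loss and (5) give $\hat q_0=\phi(q)$ with $\nabla\phi\in\mathcal BB^{-1}$. Hadamard's global inverse theorem then makes $\phi$ a diffeomorphism. Exact identification thus holds for every such $\mathcal B$. Near-minimizers are governed by the convex hull.

**Theorem 3.7.** *Let $n,k\ge2$, let $B$ be constant, and put $\mathcal C=\operatorname{conv}(\mathcal B)B^{-1}$. Consider models whose $\hat B$ takes values in $\mathcal B$.*

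1. *Assume (C), and suppose $\mathcal C$ contains no singular matrix. Let $\beta>0$ be the least singular value on $\mathcal C$. If $\mathcal L\to0$ and $\hat q_0$ converges in the sense of distributions, its limit is a function $\phi(q)$ with $|\phi(q)-\phi(q')|\ge\beta|q-q'|$. For $k\le3$, every sequence with $\mathcal L\to0$ has a subsequence along which $\hat q_0$, minus constants, converges in $L^2_{\rm loc}$.*
2. *Assume (M), and suppose $A\in\mathcal C$ and $Aw=0$ with $w\ne0$. Then there are models with $\mathcal L\to0$ and $\hat q_0\to Aq$ uniformly. If $F$ does not depend on $q$, their encoders can be chosen invariant under $q\mapsto q+tw$ for all $t$.*

*Proof of part 1.* By (3) and (5), $\nabla_i\hat q_0\to0$ for $i\ge1$ and $\nabla_0\hat q_0-G\to0$ in distributions. Since $\mathcal C$ is compact and convex, the limit is a Lipschitz function $\phi(q)$ with $\nabla\phi\in\mathcal C$ almost everywhere. Mollifying and integrating along a segment gives $\phi(q)-\phi(q')\in\mathcal C(q-q')$, which proves the lower bound. The last assertion follows from Theorem 3.1, Rellich's theorem and a diagonal argument. ∎

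Part 2 sends the last block of the encoder rapidly around a closed tube. The next lemma supplies its core.

**Lemma 3.8.** *Let $n\ge2$, and let $A=\sum t_jA_j$ be a convex combination of invertible matrices whose determinants have one sign. Suppose $Ae_n=0$. For every $\varepsilon>0$ there is a smooth loop $Q:\mathbb R/\mathbb Z\to GL_n$ such that*
$$\Big|\int Q-A\Big|\le\varepsilon,\qquad \int\min_j|Q-A_j|^2\le\varepsilon,$$
*and $Qe_n=\gamma'$ for a simple closed curve $\gamma$.*

*Proof.* Discard zero weights, and fix a projection $\pi$ onto a plane with $\pi A_1e_n\ne0$. Replace each $A_j$ by the two matrices $A_j\pm E$, each of weight $t_j/2$, where $E$ is small and generic. This preserves the mean and the determinant sign. After relabeling, the vectors $\pi A_je_n$ are nonzero and span the plane.

Order these vectors by argument. A positive combination of them vanishes, so consecutive ones are separated by less than a half turn. Let $Q$ initially equal $A_j$ on consecutive intervals of length $t_j$.

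On a short interval centered at each jump, insert a rescaled copy of a fixed smooth path of invertible matrices from $A_j$ to $A_{j+1}$, constant near its ends. Choose its last column to be $(1-\theta(s))A_je_n+\theta(s)A_{j+1}e_n$, where $\theta$ is a smooth monotone step with $\theta(-s)=1-\theta(s)$. This column never vanishes. Such a path exists because, on matrices of one determinant sign, the last-column map is a fiber bundle with connected fibers.

The symmetry of $\theta$ preserves $\int Qe_n=0$, so a primitive $\gamma$ of $Qe_n$ is closed. The tangent of $\pi\gamma$ makes one monotone full turn. Hence $\pi\gamma$ is a simple convex curve, and $\gamma$ is simple. The two estimates hold when $E$ and the transition intervals are small. ∎

*Proof of part 2 of Theorem 3.7.* Rotate the coordinates of $q$ so that $w$ is parallel to $e_n$. Write $A=\sum t_jA_j$ with $A_j\in\mathcal BB^{-1}$. Their determinants have one sign because $\mathcal B$ is connected. Fix $0<\varepsilon<1$, and take $Q,\gamma$ from Lemma 3.8 with $\int\gamma=0$.

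*Step 1: the tube.* Write $v=q_{k-1}=(v',v_n)$, and put
$$V(v')=\big(\rho\tanh(v_1/\rho),\dots,\rho\tanh(v_{n-1}/\rho),0\big),\qquad \Theta(v',y)=P\gamma(y)+Q(y)V(v').$$
The map $V$ is bounded and injective. By the tubular neighborhood theorem, $\Theta$ is therefore injective on $\mathbb R^{n-1}\times\mathbb R/\mathbb Z$ for large $P$. Define
$$J=\big[\partial_{v'}\Theta,\ P^{-1}\partial_y\Theta\big],\qquad \Theta_0(v')=\int_0^1\Theta\,dy,\qquad \Psi(v',y)=\int_0^y(\Theta-\Theta_0).$$
Choosing first $\rho$ and then $P$ large gives
$$\mathbb E\sup_y|J-Q(y)|^2\le\varepsilon,\qquad \mathbb E|\Theta_0-Av|^2\le C\varepsilon. \tag{10}$$
The functions $\Theta,J,\Psi$ are periodic in $y$ and bounded, with bounded derivatives.

*Step 2: a scalar code for the drift.* There are a bounded Lipschitz map $\Phi:\mathbb R\to\mathbb R^n$ and a smooth scalar function $\kappa(z)$, bounded with bounded gradient, such that
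$$\sup|J|^2\;\mathbb E|F-\Phi(\kappa)|^2\le\varepsilon. \tag{11}$$
To see this, approximate $F$ in mean square by a simple function. Write that function as $\Phi(\kappa_0)$, where $\Phi$ is a polygonal path through its values and $\kappa_0$ is integer-valued. Then approximate $\kappa_0$ in mean square by a smooth function. If $F$ is independent of $q$, choose $\kappa$ independent of $q$.

*Step 3: the encoder.* Let $\nu$ be a unit vector orthogonal to the range of $A$. With $y=(v_n+\lambda q_{k-2,1})/P$ modulo one, set
$$\begin{aligned}
\hat q_{k-1}&=\Theta(v',y),\\
\hat q_{k-2}&=Aq_{k-2}+\frac P\lambda\frac{v_1}{v_1^2+\delta^2}\Psi(v',y)+\lambda^{-1/2}\kappa(z)\nu,\\
\hat q_l&=Aq_l\qquad(l<k-2).
\end{aligned}$$
With the other parameters fixed, $\hat q_0-Aq$ and the residuals in rows $l<k-2$ are uniformly $O(\lambda^{-1/2})$. Since $P\dot y=\dot v_n+\lambda v_1$,
$$\dot{\hat q}_{k-2}-\hat q_{k-1}=Av-\Theta_0-\frac{\delta^2}{v_1^2+\delta^2}(\Theta-\Theta_0)+O(\lambda^{-1/2}|\dot z|).$$
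By (10), its mean square is at most $C\varepsilon$ once $\delta$ is small and then $\lambda$ is large.

*Step 4: the dynamics.* We have exactly
$$\dot{\hat q}_{k-1}=J(F+Bu+\lambda v_1e_n).$$
The block $\hat q_{k-1}$ determines $(v',y)$, and hence $J$ and $v_1$. The preceding block determines
$$\hat\kappa=\lambda^{1/2}\nu\cdot\hat q_{k-2}=\kappa+O(\lambda^{-1/2}).$$
Let $A_{j(y)}$ be a matrix nearest to $Q(y)$ among the $A_j$. Then
$$\hat F=J\big(\Phi(\hat\kappa)+\lambda v_1e_n\big),\qquad \hat B=A_{j(y)}B$$
are Borel functions of $\hat z$. The last residual is
$$J\big(F-\Phi(\hat\kappa)\big)+(J-A_{j(y)})Bu.$$
As $\lambda\to\infty$, the phase $y$ equidistributes. By (10), (11) and Lemma 3.8, the mean square of this residual is eventually at most $C\varepsilon$.

Finally, fix $\lambda$ and make $\hat F,\hat B$ continuous. Approximate $\hat F$ by a continuous function in $L^2$ of the law of $\hat z$. Write $\hat B=\Gamma\circ\iota$, where $\Gamma:[0,1]\to\mathcal B$ is a path through the matrices $A_jB$, and approximate $\iota$ in probability by a continuous function into $[0,1]$. These changes add arbitrarily little to the loss. Letting $\varepsilon\to0$ proves the first assertion.

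If $\kappa$ is independent of $q$, the encoder depends on $q$ only through $Aq$ and $q_{0,1}$. It is then invariant under translation along $e_n$. ∎

The condition $k\ge2$ cannot be dropped. For $k=1$ and $\mathcal B=SO(n)B$, estimate (3) and geometric rigidity [5] force $\hat q_0$ to be near a rigid motion, although $0\in\mathcal C$.

## 4 Results

This section applies the theorems to the attitude model of [1], for which $n=3$ and $k=2$:
$$\dot\theta=\omega,\qquad \mathsf J\dot\omega=(\mathsf J\omega)\times\omega+u,\qquad B=\mathsf J^{-1}.$$

### 4.1 A Threshold for Actuator Misalignment

Take Gaussian data. With bounded diagonal gains that have a positive lower bound, Corollary 3.5 shows that the attitude is stably identified.

Now allow $\hat B=OB$, where $O$ is a state-dependent rotation through an angle at most $\alpha$. If $\alpha<\pi/2$, every $A\in\mathcal C$ satisfies $w^{\mathsf T}Aw\ge\cos\alpha\,|w|^2$. Every limiting attitude estimate then satisfies
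$$|\phi(\theta)-\phi(\theta')|\ge\cos\alpha\,|\theta-\theta'|.$$
If $\alpha\ge\pi/2$, the two opposite quarter turns about the third axis average to $\operatorname{diag}(0,0,1)$. By Theorem 3.7, collapse is possible exactly when $\alpha\ge\pi/2$.

### 4.2 An Encoder That Ignores One Angle

Let $(\theta,\omega,u)$ be uniform on $[-1,1]^9$, as in the experiments of [1]. Identify the first two coordinates of each block with $\mathbb C$, and set
$$W=e^{\omega_x+\mathrm i(\omega_y+\lambda\theta_x)},\qquad \hat q_1=(W,\omega_z),\qquad \hat q_0=\Big(\frac{\omega_y}{\sqrt\lambda}-\frac{\mathrm i\,\omega_xW}{1+\lambda\omega_x^2},\ \theta_z\Big).$$
Since $\dot W=W(\dot\omega_x+\mathrm i\dot\omega_y+\mathrm i\lambda\omega_x)$, on the data we have
$$|\dot{\hat q}_0-\hat q_1|\le C\Big(\lambda^{-1/2}+\frac1{1+\lambda\omega_x^2}\Big).$$
The right side has mean square $O(\lambda^{-1/2})$.

The representation determines $\omega$: first $\omega_x=\log|W|$, and then $\omega_y$ from $\hat q_0$. The drift depends only on $\omega$, so the second row can be fitted exactly with $\hat B=(W\oplus1)B$, where $W$ acts by complex multiplication.

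To make $\hat B$ continuous and invertible on the whole latent space, replace this factor $W$ by $e^{f(W)}$. Choose $f$ continuous with $|\operatorname{Re}f|\le1$, and equal to $\log W$ on the annulus $e^{-1}\le|W|\le e$ outside a sector of angle $\lambda^{-1/2}$. This adds $O(\lambda^{-1/2})$ to the loss.

Thus $\mathcal L=O(\lambda^{-1/2})$, and all singular values of $\hat BB^{-1}$ lie in $[e^{-1},e]$. Yet $\theta_y$ does not occur in the encoder. Two initial states that differ only in $\theta_y$ give identical latent histories under the same input. No controller that sees the state only through $\hat z$ can track one reference from both.

## 5 Discussion

The exact identification theorem of [1] holds at every order. With several inputs, its stable form holds only up to order three, and it does not extend to the velocity. For nondiagonal gains, invertibility suffices at zero loss, while preventing collapse at small loss requires invertibility throughout the convex hull. Positive diagonal gains have this property.

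These results have several limitations. They concern the population loss with exact time derivatives, rather than finite samples or a fixed sampling period. The examples with errors of order one have derivatives that grow as the loss decreases. Theorem 3.6 defeats componentwise identification, but its encoders remain injective; the obstruction to tracking comes from Theorem 3.7. Theorem 3.1 bounds the representation error and does not assert closed-loop stability. We have not determined the optimal exponent for variable gains, or whether stability holds for a single input at order four and above.
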